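# Sharp Convergence Factors of Sequential Subspace Optimization in Hilbert Spaces and the Loss of Acceleration for $L_r$-Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sequential subspace optimization for a linear equation $Ax=y$ gains from keeping its last $N$ Landweber directions. Let $A$ have closed range and squared condition number at most $K$. Between Hilbert spaces we find the exact worst-case convergence factor over all search spaces that contain these directions. It equals $(K-1)/(K+N)$ if and only if $K\ge N(N-1)(N+4)/6$, which for $N=1$ is the theorem of Kantorovich. For every $N$ it corresponds to an iteration number of order $K/N+K^{2/3}$. Related upper bounds hold for Banach solution spaces, including $L_p$, if the data space is a Hilbert space. With data in $L_r[0,1]$, $r\neq2$, the gain disappears. Even with a Hilbert solution space and unlimited memory the worst case requires order $K$ iterations, as with a single direction. Under the standard source condition the worst-case error with unlimited memory is then of order $n^{-1/2}$, instead of the order $n^{-1}$ known for Hilbert data.

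**Key words.** sequential subspace optimization methods, Bregman projection, duality mapping, Kantorovich inequality, convergence rates.

**AMS classification.** 46B20, 65F10, 65J10, 65J20.

## 1. Introduction

A common way to speed up a gradient iteration is to store some of its earlier directions and to optimize over their span. Let $A:X\to Y$ be a bounded linear operator between real Banach spaces and let $y\in\mathcal R(A)$. For the equation $Ax=y$, SCHÖPFER, SCHUSTER and LOUIS [14] introduced the iteration

$$x_{n+1}=J_q^*\big(J_p(x_n)-u_n^*\big),\qquad u_n^*\in U_n\subset\mathcal R(A^*),$$

in which $u_n^*$ minimizes the Bregman distance of $x_{n+1}$ to the solutions. Here $J_p$, $J_q^*$ and $j$ denote duality mappings of $X$, $X^*$ and $Y$. The search space $U_n$ is built from the Landweber directions $g_k=A^*j(Ax_k-y)$.

We say that the method has *memory* $N$, $1\le N\le\infty$, if

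$$U_n\supset\operatorname{span}\{g_k : 0\le k\le n,\ k>n-N\}\quad\text{for all } n, \tag{1.1}$$

and we call it *canonical* if equality holds. Between Hilbert spaces the canonical method with $N=\infty$ is the minimal error version of conjugate gradients. The experiments in [14] use the canonical method with $N=2,4,6$ and show large savings. The decrease of the error proved there, however, is that of the single direction $g_n$.

Later work added regularization results, see SCHÖPFER, SCHUSTER [13], orthogonalized directions, see HEBER, SCHÖPFER, SCHUSTER [4], and nonlinear operators, see WALD [15]. Rates for Landweber-type methods are studied by JIN [5]. In Euclidean spaces, the accelerated rate of NARKISS, ZIBULEVSKY [10] rests on additional directions which aggregate the whole history. Sharp bounds are classical for one direction, see KANTOROVICH [6], and for conjugate gradients, see GREENBAUM [2]. We know of no earlier result that quantifies the benefit of (1.1).

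Two negative results are close to ours. KNYAZEV, LASHUK [7] showed that a preconditioner which changes in every step can reduce conjugate gradients to the speed of steepest descent. KURUZOV, DOROFEEV, GASNIKOV [8] constructed smooth strongly convex functions on which subspace methods with various kinds of limited memory follow the trajectory of steepest descent. Their gradients run through a finite orthonormal system, as the residuals do in some of our examples. In our setting the operator is linear, the norms are prescribed, and the answer depends on the norm of $Y$.

Let $X$ be a Hilbert space and let $A$ have closed range and squared condition number at most $K$. The table gives the order of $1/(1-\rho)$, where $\rho$ is the worst-case convergence factor.

| data space | search spaces | order of $1/(1-\rho)$ |
|---|---|---|
| Hilbert | all with memory $N$, $1\le N\le\infty$ | $K/N+K^{2/3}$ |
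| Hilbert | canonical, $N\le K^{1/3}$ | $K/N$ |
| Hilbert | canonical, $N=\infty$ (classical) | $K^{1/2}$ |
| $L_r[0,1]$, $r\ne2$ | canonical, each $1\le N\le\infty$ | $K$ |

In the first row we obtain $\rho$ exactly. The constants in the last row depend on $r$ only. For the canonical method between Hilbert spaces with $K^{1/3}<N<\infty$ our bounds do not match, because the examples of order $K^{2/3}$ use extra directions during the first $N-1$ steps.

The article is organized as follows. Section 2 collects the properties of the method that we need. Section 3 extends the Kantorovich inequality to sequences in which any $N+1$ consecutive vectors are orthogonal. In section 4 we derive the exact convergence factor (theorem 4.1) and upper bounds for Banach solution spaces (propositions 4.3 and 4.4). Section 5 shows that the acceleration is lost for a large class of data spaces, both for closed range (theorem 5.2) and under a source condition (theorem 5.5).

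## 2. Sequential Subspace Optimization Methods

Throughout, $X$ is smooth and uniformly convex, $A\neq0$, and $p,q\in(1,\infty)$ are conjugate. The mapping $J_p$ is the derivative of $\frac1p\|\cdot\|^p$, and $J_q^*$ is its inverse. If $X$ is assumed to be a Hilbert space, we take $p=2$ and identify $X^*$ with $X$. By $j$ we denote any selection of a duality mapping of $Y$. Its gauge only rescales the $g_k$ and plays no role.

The Bregman distance

$$\Delta_p(x,x')=\tfrac1p\|x'\|^p-\tfrac1p\|x\|^p-\langle J_p(x)\,|\,x'-x\rangle$$

satisfies

$$\Delta_p(x,z)+\Delta_p(z,x')-\Delta_p(x,x')=\langle J_p(x)-J_p(z)\,|\,x'-z\rangle. \tag{2.1}$$

Let $x^\dagger$ be the Bregman projection of the initial value $x_0$ onto the set of solutions. We write

$$e_n=x_n-x^\dagger,\qquad h_n=Ax_n-y=Ae_n,\qquad g_n=A^*j(h_n).$$

**Method 1** ([14]).

(S0) Choose $x_0\in X$ and set $n=0$.

(S1) Choose a finite dimensional space $U_n\subset\mathcal R(A^*)$ satisfying (1.1).

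(S2) Let $x_{n+1}$ be the minimizer of $\Delta_p(x_n,\cdot)$ on
$$H_n=\{x\in X:\langle w\,|\,Ax-y\rangle=0\text{ whenever }A^*w\in U_n\}.$$

(S3) Increase $n$ by one and return to (S1).

By [14, proposition 3.7] the new iterate is characterized by

$$J_p(x_{n+1})-J_p(x_n)\in U_n,\qquad \langle u^*\,|\,e_{n+1}\rangle=0\quad\text{for all }u^*\in U_n, \tag{2.2}$$

and $J_p(x_n)-J_p(x^\dagger)$ lies in $\mathcal N(A)^\perp$ for all $n$. If $h_n=0$, then all iterates from $x_n$ on equal $x^\dagger$.

From (2.1) and (2.2) we obtain

$$\Delta_p(x_n,x^\dagger)-\Delta_p(x_{n+1},x^\dagger)=\Delta_p(x_n,x_{n+1}). \tag{2.3}$$

Since $\langle j(h_n)\,|\,h_{n+1}\rangle=0$, we also have

$$\|h_n\|\le\|h_n-h_{n+1}\|\le\|A\|\,\|x_n-x_{n+1}\|. \tag{2.4}$$

If $Y$ is a Hilbert space, then memory $N$ implies

$$(h_k,h_l)_Y=0\quad\text{for }0<|k-l|\le N. \tag{2.5}$$

For an operator with closed range we put

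$$\sigma(A)=\inf_{x\notin\mathcal N(A)}\frac{\|Ax\|}{\operatorname{dist}(x,\mathcal N(A))},\qquad\kappa(A)=\frac{\|A\|}{\sigma(A)}.$$

If $X$ is a Hilbert space, then $e_n\perp\mathcal N(A)$ and $e_{n+1}$ is the orthogonal projection of $e_n$ onto $U_n^\perp$. Hence (2.4) gives, for every $Y$ and every $N$,

$$\|e_{n+1}\|^2\le\big(1-\kappa(A)^{-2}\big)\|e_n\|^2. \tag{2.6}$$

This is the estimate that memory is meant to improve. The next lemma supplies periodic examples.

**Lemma 2.1.** *Let $X$ be a Hilbert space of dimension $N+1<\infty$ and let $\mathcal R(A)$ be smooth. Suppose that the canonical method with memory $N$ satisfies $e_N\ne0$ and $\langle g_k\,|\,e_l\rangle=0$ for all $k\ne l$ in $\{0,\dots,N\}$. Then*
$$e_{n+N+1}=\tau^2e_n\quad\text{for all }n\ge0,\qquad\text{where }\tau=\|e_N\|/\|e_0\|.$$

*Proof.* We have $\langle g_k\,|\,e_k\rangle\neq0$ for $k\le N$. Thus $g_0,\dots,g_N$ and $e_0,\dots,e_N$ are biorthogonal bases up to normalization. By smoothness the line through $g_n$ depends only on the line through $e_n$.

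Let $n\ge N$ and suppose that each $e_k$, $k\le n$, is a nonzero multiple of $e_{k\bmod(N+1)}$. Then $U_n^\perp$ is the line through $e_{(n+1)\bmod(N+1)}$. Since $U_0\subset\dots\subset U_{N-1}$, the vector $e_N$ is an orthogonal projection of $e_0$. Therefore the projection of $e_N$ onto $\mathbb Re_0$ is $\tau^2e_0$. For $k<N$ the projection of $e_k$ onto $\mathbb Re_{k+1}$ is $e_{k+1}$. The assertion follows by induction. ∎

## 3. A Kantorovich Inequality with Memory

For $1\le N\le\infty$ let $\mathcal M_N$ be the set of even probability measures $\nu$ on $\mathbb R/2\pi\mathbb Z$ with $\int\cos k\omega\,d\nu=0$ for all integers $1\le k\le N$. This set is weak\* compact and decreases with $N$. The only element of $\mathcal M_\infty$ is normalized Lebesgue measure. For finite $N$, the uniform distribution $\nu_N$ on the points $2\pi l/(N+1)$ belongs to $\mathcal M_N$. We set

$$m_N(\rho)=\max_{\nu\in\mathcal M_N}\int(\cos\omega-\rho)_+\,d\nu(\omega),\qquad0\le\rho\le1.$$

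This function is continuous and nonincreasing, with $m_N(0)>0$ and $m_N(1)=0$.

**Definition 3.1.** For $K>1$ let $\rho_N(K)$ be the unique solution $\rho\in(0,1)$ of

$$(K-1)\,m_N(\rho)=\rho. \tag{3.1}$$

**Proposition 3.2.** *Let $(\cdot,\cdot)_0$ and $(\cdot,\cdot)_1$ be inner products on a real vector space with $(u,u)_0\le(u,u)_1\le K(u,u)_0$ for all $u$. If $u_0,\dots,u_n$ satisfy $(u_k,u_l)_0=0$ for $0<|k-l|\le N$, then*

$$\sum_{k=0}^{n-1}(u_k,u_{k+1})_1\le\rho_N(K)\sum_{k=0}^n(u_k,u_k)_1. \tag{3.2}$$

*Proof.* We may assume that some $u_k$ is nonzero. Put $c(\omega)=\sum_ku_k\cos k\omega$ and $s(\omega)=\sum_ku_k\sin k\omega$. For $i=0,1$ let

$$\varphi_i(\omega)=(c(\omega),c(\omega))_i+(s(\omega),s(\omega))_i=\sum_{k,l}(u_k,u_l)_i\cos(k-l)\omega.$$

Then $0\le\varphi_0\le\varphi_1\le K\varphi_0$. By the orthogonality assumption, the probability measure proportional to $\varphi_0\,d\omega$ belongs to $\mathcal M_N$. With $\rho=\rho_N(K)$, the left side of (3.2) minus the right side equals

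$$\begin{aligned}\frac1{2\pi}\int(\cos\omega-\rho)\,\varphi_1\,d\omega&\le\frac1{2\pi}\int\big[\cos\omega-\rho+(K-1)(\cos\omega-\rho)_+\big]\varphi_0\,d\omega\\&\le\big[-\rho+(K-1)m_N(\rho)\big]\sum_k(u_k,u_k)_0=0.\qquad∎\end{aligned}$$

To evaluate $\rho_N(K)$ we use the classical method of Chebyshev and Markov, which compares a polynomial majorant with a quadrature rule.

**Proposition 3.3.** *Let $K>1$. The number $\rho_N(K)$ is nonincreasing in $N$, and the following holds.*

*(a) For finite $N$ we have $\rho_N(K)\ge\dfrac{K-1}{K+N}$, with equality if and only if $K\ge\dfrac{N(N-1)(N+4)}6$.*

*(b) We have $\rho_\infty(K)=\cos\alpha$, where $\alpha\in(0,\pi/2)$ solves $\tan\alpha-\alpha=\dfrac\pi{K-1}$. In particular $1-\rho_\infty(K)\sim\frac12(3\pi/K)^{2/3}$ as $K\to\infty$.*

*(c) For all $1\le N\le\infty$,*
$$\tfrac12\min\{N/K,\,K^{-2/3}\}\le1-\rho_N(K)\le4\min\{N/K,\,K^{-2/3}\}.$$

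*Proof.* Monotonicity follows from that of $\mathcal M_N$.

(a) The number $\rho=(K-1)/(K+N)$ solves $(K-1)(1-\rho)/(N+1)=\rho$. The atom of $\nu_N$ at $0$ shows that

$$m_N(\rho)\ge\frac{1-\rho}{N+1}. \tag{3.3}$$

Hence $\rho_N(K)\ge\rho$, with equality if and only if equality holds in (3.3).

Consider the normalized Fejér kernel

$$F(\omega)=\frac1{(N+1)^2}\sum_{k,l=0}^N\cos(k-l)\omega\ \ge0.$$

Its integral with respect to every $\nu\in\mathcal M_N$ is $1/(N+1)$. From $1-\cos k\omega\le k^2(1-\cos\omega)$ we get

$$1-F(\omega)\le\beta(1-\cos\omega),\qquad\beta=\frac1{(N+1)^2}\sum_{k,l=0}^N(k-l)^2=\frac{N(N+2)}6,$$

and the quotient of the two sides tends to $1$ as $\omega\to0$. Therefore $(1-\rho)F$ majorizes $(\cos\omega-\rho)_+$ if and only if $\beta(1-\rho)\le1$. This inequality is equivalent to the stated condition on $K$. When it holds, integration gives equality in (3.3).

Conversely assume equality in (3.3). By the Hahn–Banach theorem, $m_N(\rho)$ is the infimum of the mean values of the cosine polynomials $Q\ge(\cos\omega-\rho)_+$ of degree at most $N$. The infimum is attained, since nonnegative polynomials of bounded degree and bounded mean form a compact set. The mean of an optimal $Q$ equals $\int Q\,d\nu_N$. This forces $Q(0)=1-\rho$ and $Q=0$ at the other $N$ nodes of $\nu_N$. These zeros are double, so $Q=(1-\rho)F$. Hence $\beta(1-\rho)\le1$.

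(b) Insert $m_\infty(\cos\alpha)=(\sin\alpha-\alpha\cos\alpha)/\pi$ into (3.1).

(c) Part (a) gives $1-\rho_N(K)\le2N/K$. For $K\ge2$, part (b) and $\tan\alpha-\alpha\ge\alpha^3/3$ give

$$1-\rho_N(K)\le\alpha^2/2\le\tfrac12(6\pi/K)^{2/3}\le4K^{-2/3}.$$

For $K<2$ the last bound is trivial. For the lower estimate let $L=\min\{N,\lfloor K^{1/3}\rfloor\}$. The equality case of (a) applies to $L$, so that

$$1-\rho_N(K)\ge1-\rho_L(K)=\frac{L+1}{K+L}\ge\frac{L+1}{2K}.\qquad∎$$

## 4. Data in Hilbert Spaces

**Theorem 4.1.** *Let $K>1$ and $1\le N\le\infty$.*

*(a) Let $X,Y$ be Hilbert spaces and let $A$ have closed range with $\kappa(A)^2\le K$. Then every method with memory $N$ satisfies*
$$\|x_n-x^\dagger\|\le3\,\rho_N(K)^n\,\|x_0-x^\dagger\|\quad\text{for all }n.$$

*(b) There are such a problem with $x_0\ne x^\dagger$ and a method with memory $N$ for which*
$$\|x_n-x^\dagger\|=\rho_N(K)^n\,\|x_0-x^\dagger\|\quad\text{for all }n.$$
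*Each of its search spaces exceeds the canonical one by at most one dimension.*

*(c) Let $N$ be finite. There are such a problem with $\dim X=N+1$, $x_0\neq x^\dagger$, and a method with memory $N$ for which $\|x_n-x^\dagger\|=\rho^n\|x_0-x^\dagger\|$ with $\rho=(K-1)/(K+N)$. All its search spaces have dimension $N$, and they are canonical for $n\ge N-1$. The same statement holds with some positive $\rho\ge1-7K^{-2/3}$.*

*Proof.* (a) Let $n\ge1$ and $e_n\ne0$. On $\mathcal N(A)^\perp$ let $(\cdot,\cdot)_1$ be the inner product of $X$, and let $(u,u')_0=(Au,Au')_Y/\|A\|^2$. By (2.5), proposition 3.2 applies to $u_k=e_k/\|e_k\|$. As $e_{k+1}$ is an orthogonal projection of $e_k$, we have $(u_k,u_{k+1})_1=\|e_{k+1}\|/\|e_k\|$. The inequality of the arithmetic and geometric means yields

$$\frac{\|e_n\|}{\|e_0\|}\le\Big(\frac1n\sum_{k<n}(u_k,u_{k+1})_1\Big)^n\le\Big(1+\frac1n\Big)^n\rho_N(K)^n\le3\rho_N(K)^n.$$

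(b) We describe a family of examples. Let $\nu\in\mathcal M_N$ and let $a$ be an even Borel function with $1\le a\le K$ such that

$$\rho:=\frac{\int a\cos\omega\,d\nu}{\int a\,d\nu}>0.$$

Let $X$ and $Y$ both be the closed real span of the functions $\exp(ik\omega)$, $k\in\mathbb Z$, in $L_2(\nu;\mathbb C)$, with

$$(f,f')_X=\operatorname{Re}\int f\bar f'\,a\,d\nu,\qquad(f,f')_Y=\operatorname{Re}\int f\bar f'\,d\nu.$$

The identity $A:X\to Y$ has $\kappa(A)^2\le K$. Take $y=0$, so that $x^\dagger=0$, and put $f_k=\rho^k\exp(ik\omega)$. The choice of $\nu$ and $\rho$ gives

$$(A^*Af_k,f_l)_X=0\quad\text{for }0<|k-l|\le N,\qquad(f_n-f_{n+1},f_{n+1})_X=0. \tag{4.1}$$

Let $x_0=f_0$, and let $U_n$ be spanned by $f_n-f_{n+1}$ and the vectors $A^*Af_k$ with $0\le k\le n$, $k>n-N$. By (4.1) and (2.2) the iterates are $x_n=f_n$. Thus the method has memory $N$, and $\|e_n\|=\rho^n\|e_0\|$.

Now choose $\nu$ maximal in the definition of $m_N(\rho_N(K))$. Let $a=K$ where $\cos\omega>\rho_N(K)$, and $a=1$ elsewhere. Then (3.1) says that $\int a\,(\cos\omega-\rho_N(K))\,d\nu=0$, that is, $\rho=\rho_N(K)$.

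(c) Take $\nu=\nu_N$, so that $\dim X=N+1$. This time let $U_n$ be spanned by the $N$ independent vectors $A^*Af_k$, $n-N<k\le n$, where negative $k$ are admitted. By (4.1) we have $U_n=\{f_{n+1}\}^\perp$, and again $x_n=f_n$.

If $a(0)=K$ and $a=1$ elsewhere, then $\rho=(K-1)/(K+N)$. For the last assertion let $a=K$ at the nodes with $|\omega|\le K^{-1/3}$, and $a=1$ elsewhere. Then $\rho>0$. The number $d$ of these nodes is at least $(N+1)K^{-1/3}/2\pi$. The sum of $1-\cos\omega$ over all nodes is $N+1$. Therefore

$$1-\rho\le\tfrac12K^{-2/3}+\frac{N+1}{Kd}\le7K^{-2/3}.\qquad∎$$

For $N=2,4,6$ the exact factor is thus $(K-1)/(K+N)$ as soon as $K\ge2,16,50$, respectively. For $N=\infty$ the theorem shows that one extra direction per step, discarded afterwards, can slow conjugate gradients down from order $K^{1/2}$ to order $K^{2/3}$. No choice of extra directions can do more harm.

In the range $N\le K^{1/3}$ the gain is of order $N$ and no more, even if no extra direction is ever used.

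**Proposition 4.2.** *For $K>1$ and finite $N$ there is a problem in Euclidean $\mathbb R^{N+1}$ with $\kappa(A)^2=K$ on which the canonical method with memory $N$ satisfies*

$$\lim_{n\to\infty}\|e_n\|^{1/n}=T_N\Big(\frac{K+1}{K-1}\Big)^{-2/(N+1)}\ge1-\frac{4N}{K+1}.$$

*Here $T_N$ is the Chebyshev polynomial.*

*Proof.* We start from the classical extremal example for conjugate gradients, see [2]. Let

$$\tau=T_N\Big(\frac{K+1}{K-1}\Big)^{-1},\qquad P(\lambda)=\tau\,T_N\Big(\frac{K+1-2\lambda}{K-1}\Big).$$

Then $P(0)=1$, and $P$ takes the values $\pm\tau$ alternately at points $1=\lambda_0<\dots<\lambda_N=K$. Put $S=\operatorname{diag}(\lambda_l)$, $A=S^{1/2}$ and $y=0$. Let $e_0$ have the squared coordinates $\big(\lambda_l\prod_{k\ne l}|\lambda_l-\lambda_k|\big)^{-1}$.

For $n\le N$ we have $e_n=P_n(S)e_0$ with $\deg P_n\le n$ and $P_n(0)=1$, so $e_n\ne0$. By (2.5) the vectors $g_0,\dots,g_{N-1}$ are independent. Hence $U_{N-1}=\operatorname{span}\{Se_0,\dots,S^Ne_0\}$. For $0\le i<N$,

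$$(P(S)e_0,S^{i+1}e_0)=\pm\tau\sum_l\frac{\lambda_l^i}{\prod_{k\ne l}(\lambda_l-\lambda_k)}=0,$$

because the sum is a divided difference of order $N$. So $P(S)e_0$ is the projection of $e_0$ onto $U_{N-1}^\perp$, which is $e_N$. Thus $\|e_N\|=\tau\|e_0\|$.

Lemma 2.1 applies by (2.5) and gives the limit $\tau^{2/(N+1)}$. Finally, $\cosh Nt\le(\cosh t)^{N^2}$ implies

$$\tau^{2/(N+1)}\ge\Big(\frac{K-1}{K+1}\Big)^{2N}\ge1-\frac{4N}{K+1}.\qquad∎$$

We turn to Banach solution spaces. The same factor bounds the asymptotic rate, with the condition number of the linearized problem.

**Proposition 4.3.** *Let $Y$ be a Hilbert space and let $A$ have finite rank. Suppose that*

$$\Psi:\mathcal R(A)\to\mathcal R(A),\qquad\Psi(v)=AJ_q^*\big(J_p(x^\dagger)+A^*v\big)-y,$$

*is differentiable at $0$ with a symmetric positive definite derivative $B$. Let $K>1$ and $\lambda_{\max}(B)\le K\lambda_{\min}(B)$. Then every method with memory $N$ satisfies*

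$$\limsup_{n\to\infty}\|Ax_n-y\|^{1/n}\le\rho_N(K).$$

*Proof.* We may assume that $h_n\ne0$ for all $n$. Write $J_p(x_n)=J_p(x^\dagger)+A^*v_n$ with $v_n\in\mathcal R(A)$, so that $h_n=\Psi(v_n)$.

By (2.3) the sequences $(x_n)$ and $(v_n)$ are bounded and $\Delta_p(x_n,x_{n+1})\to0$. Uniform convexity gives $\|x_n-x_{n+1}\|\to0$, see [12], and (2.4) gives $h_n\to0$. The mapping $\Psi$ is continuous, and by strict monotonicity of $J_q^*$ it vanishes only at $0$. Hence $v_n\to0$, and therefore $v_n=B^{-1}h_n+o(\|h_n\|)$.

Put $(u,u')_1=(B^{-1}u,u')_Y$, with norm $|\cdot|$, and $(u,u')_0=(u,u')_Y/\lambda_{\max}(B)$. By (2.2) we have $(v_{n+1}-v_n,h_{n+1})_Y=0$. With $u_n=h_n/|h_n|$ this yields

$$\frac{|h_{n+1}|}{|h_n|}=(u_n,u_{n+1})_1+o(1).$$

By (2.5) and proposition 3.2, the arithmetic means of these quotients have upper limit at most $\rho_N(K)$. The same then holds for their geometric means. ∎

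The hypothesis on $\Psi$ holds in $X=(\mathbb R^d,\|\cdot\|_s)$, $1<s<\infty$, for every gauge, whenever $x^\dagger$ has no zero entry. This is almost surely the case for the random problems in [14, section 5].

In $L_p$ there is also a global estimate which does not depend on the dimension. We do not claim that it is sharp.

**Proposition 4.4.** *Let $X=L_p(\mu)$, $1<p<\infty$, $p\ne2$, with the duality mapping $J_p$ of the same exponent. Let $Y$ be a Hilbert space, let $A$ have closed range, and let $x_0=0$ and $\|x^\dagger\|=1$. For $0<\varepsilon\le1$ put*

$$s=\max\{p,2\},\qquad t=\min\{p,2\},\qquad M=\kappa(A)^s\varepsilon^{1-s/t}.$$

*Then every method with memory $N$ reaches $\Delta_p(x_n,x^\dagger)\le\varepsilon$ after at most*

$$C_p\big(MN^{-s/2}+M^{4/(s+4)}\big)$$

*steps, where $C_p$ depends on $p$ only. For $p<2$ this is $C_p(M/N+M^{2/3})$.*

*Proof.* All constants depend on $p$ only. Let $V(a)=|a|^{p/2}\operatorname{sign}a$. By homogeneity and Taylor expansion at $a=b$, the scalar Bregman distance and $(V(a)-V(b))^2$ are both comparable to $(|a|+|b|)^{p-2}(a-b)^2$. Hence

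$$c\,\|V(x)-V(x')\|_2^2\le\Delta_p(x,x')\le C\,\|V(x)-V(x')\|_2^2. \tag{4.2}$$

Put $\Phi_n=\Delta_p(x_n,x^\dagger)$. From $\Phi_n\le\Phi_0=1/p$ we get $\|x_n\|\le q$. On the ball of radius $q$ the scalar comparison and Hölder's inequality give

$$\|x-x'\|\le C\Delta_p(x,x')^{1/s},\qquad\|J_p(x)-J_p(x')\|\le C\Delta_p(x,x')^{1-1/t}. \tag{4.3}$$

The second estimate is the first one in $L_q$, since $\Delta_p(x,x')$ equals the Bregman distance of $J_p(x')$ to $J_p(x)$ in that space.

Fix $i\ge0$ with $\Phi_i>0$ and an integer $1\le L\le N$. Let $D=\Phi_i-\Phi_{i+L}$. By (2.3), (4.2) and the triangle inequality in $L_2$,

$$\Delta_p(x_i,x_n)\le C_1LD\quad\text{for }i\le n<i+L.$$

Write $J_p(x_i)-J_p(x^\dagger)=A^*v$ with $v\in\mathcal R(A)$. Then $\sigma(A)\|v\|\le\|A^*v\|\le C\Phi_i^{1-1/t}$. For the same $n$, identity (2.1) gives $(v,h_n)_Y\ge\Phi_i-C_1LD$.

Suppose that $D\le\Phi_i/(2C_1L)$. We sum over $n$ and use (2.5), (2.4), (4.3) and (2.3) to obtain

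$$\tfrac12L\Phi_i\le\|v\|\Big(\sum_{n=i}^{i+L-1}\|h_n\|^2\Big)^{1/2}\le C\kappa(A)\,\Phi_i^{1-1/t}L^{1/2-1/s}D^{1/s}.$$

Thus, whether or not the supposition holds,

$$D\ge c\,\Phi_i\min\{L^{-1},\,L^{1+s/2}/M\}\quad\text{as long as }\Phi_i\ge\varepsilon.$$

Choose $L=\min\{N,\lfloor M^{2/(s+4)}\rfloor\}$. Then the second entry of the minimum is the smaller one, and it is at most $1$. So the passage from $\Phi_n\le2\varepsilon$ to $\Phi_n\le\varepsilon$ takes at most

$$CML^{-s/2}\le C'\big(MN^{-s/2}+M^{4/(s+4)}\big)$$

steps. Apply this to the levels $\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $1$. As $s>t$, both terms form geometric series. ∎

## 5. Data in Banach Spaces

For a general data space, (2.5) is replaced by $\langle j(h_k)\,|\,h_l\rangle=0$ for $0<l-k\le N$. Vectors which are orthogonal in this sense can share a large common component. We exploit this under the following assumption.

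**(Y)** The space $Y$ contains an isometric copy of a Bochner space $L_r([0,1];Z)$ which is not a Hilbert space, where $1<r<\infty$ and $Z\ne\{0\}$ is smooth.

This holds for $C[0,1]$ and for all $L_r[0,1]$ with $1\le r\le\infty$, $r\ne2$, because $L_{3/2}$ embeds isometrically into $L_1$, $L_\infty$ and $C[0,1]$. It also holds for $L_2([0,1];Z)$ with any smooth non-Euclidean plane $Z$. The latter spaces come arbitrarily close to a Hilbert space in Banach–Mazur distance.

We first construct a sequence of random variables. Its underlying idea is that of OPIAL's example [11], in which an oscillating sequence and its image under the duality mapping have unrelated weak limits.

There is a subspace $Z_0\subset Z$ of dimension at most two whose duality mapping $j_0$, with gauge $t^{r-1}$, is not additive. For $r\ne2$ any line will do. For $r=2$ take a plane in which the parallelogram law fails. There an additive $j_0$ would be linear, and $\|z\|^2=\langle j_0(z)\,|\,z\rangle$ would be a quadratic form.

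Choose $z_1,z_2\in Z_0$ with $j_0(z_1+z_2)\ne j_0(z_1)+j_0(z_2)$. Since $j_0$ is onto, there is $z_3$ with $j_0(z_1)+j_0(z_2)+j_0(z_3)=0$. Since $j_0$ is odd, $z_1+z_2+z_3\ne0$. After scaling, the mean $\bar z$ of the three vectors has norm one. Let $\xi_0,\xi_1,\dots$ be independent, each taking $z_1,z_2,z_3$ with probability $1/3$. Then

$$\mathbb E\,j_0(\xi_k)=0,\qquad\mathbb E\,\xi_k=\bar z,\qquad\|\bar z\|=1. \tag{5.1}$$

The variables $\eta_k=\xi_k-\bar z$ are independent, centered and uniformly bounded. Symmetrization and Khintchine's inequality, applied in coordinates of $Z_0$, give

$$\Big\|\sum_ka_k\eta_k\Big\|_{L_r(Z_0)}\le C_1\Big(\sum_ka_k^2\Big)^{1/2}. \tag{5.2}$$

We realize all random variables on $[0,1]$ and regard $Y_0=L_r([0,1];Z_0)$ as a subspace of $Y$. The space $Y_0$ is smooth. So for $0\neq f\in Y_0$ the restriction of $j(f)$ to $Y_0$ is a positive multiple of the function $j_0\circ f$, whichever selection $j$ is used.

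**Lemma 5.1.** *Assume (Y). There is a constant $C_0$ with the following property. Let $(u_k)$ be unit vectors with dense span in $\ell_2$, and let $\theta>0$ satisfy*
$$\Big\|\sum a_ku_k\Big\|\ge\theta\Big(\sum a_k^2\Big)^{1/2}$$
*for all finite sums. Then there is a linear operator $A:\ell_2\to Y_0$ with*

$$\|x\|\le\|Ax\|\le\frac{C_0}\theta\|x\|,\qquad\langle j(Au_k)\,|\,Au_l\rangle=0\quad\text{for all }k\ne l.$$

*Proof.* Let $G:\ell_2\to L_r$ be a linear isometry onto a space of centered Gaussian variables which is independent of $(\xi_k)$. Put $\gamma_k=Gu_k$ and define $Au_k=\gamma_k\xi_k$. For a finite sum $x=\sum a_ku_k$ this means

$$Ax=(Gx)\,\bar z+\sum_ka_k\gamma_k\eta_k.$$

Conditional expectation with respect to the Gaussian variables removes the last sum. Hence $\|Ax\|\ge\|Gx\|_r=\|x\|$.

Let $r'=\max\{r,2\}$. We apply (5.2) conditionally and then use the triangle inequality in $L_{r'/2}$. This bounds the norm of the last sum by

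$$C_1\Big\|\Big(\sum a_k^2\gamma_k^2\Big)^{1/2}\Big\|_{r'}\le C_1\Big(\sum a_k^2\|\gamma_k\|_{r'}^2\Big)^{1/2}\le\frac{C_2}\theta\|x\|.$$

As $\theta\le1$, the upper estimate holds with $C_0=1+C_2$, and $A$ extends to $\ell_2$.

For $k\ne l$, independence shows that $\langle j(Au_k)\,|\,Au_l\rangle$ is a multiple of

$$\mathbb E\big[|\gamma_k|^{r-1}\operatorname{sign}(\gamma_k)\,\gamma_l\big]\;\big\langle\mathbb E\,j_0(\xi_k)\,\big|\,\mathbb E\,\xi_l\big\rangle.$$

This vanishes by (5.1). ∎

**Theorem 5.2.** *Assume (Y). There is a constant $C$, depending on $Y$ only, with the following property. For every $K>C$ and every $1\le N\le\infty$ there are an operator $A:\ell_2\to Y$ with closed range and $\kappa(A)^2\le K$, and a nonzero $y\in\mathcal R(A)$, such that the canonical method with memory $N$ and $x_0=0$ satisfies*

$$\|x_n-x^\dagger\|\ge\Big(\frac{K-C}{K+C}\Big)^{2n}\|x^\dagger\|\quad\text{for all }n.$$

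*Proof.* Let $C=C_0^2$ and $\rho=(K-C)/(K+C)$. With the unit vectors $b_0,b_1,\dots$ of $\ell_2$ we put

$$u_n=\sqrt{1-\rho^2}\,\sum_{k\ge n}\rho^{k-n}b_k.$$

Then

$$(u_k,u_l)=\rho^{|k-l|},\qquad u_n-\rho u_{n+1}=\sqrt{1-\rho^2}\,b_n. \tag{5.3}$$

The Gram matrix is a Toeplitz matrix whose symbol is the Poisson kernel, with minimum $(1-\rho)/(1+\rho)=C/K$. So lemma 5.1 applies with $\theta^2=C/K$ and gives an operator with $\kappa(A)^2\le K$. We take $x^\dagger=-u_0$ and $y=Ax^\dagger$, so that $e_0=u_0$.

Let $N=\infty$, and suppose that $e_k=\rho^ku_k$ for $k\le n$. For these $k$ the number $\langle g_k\,|\,u_l\rangle$ is nonzero if $l=k$ and zero otherwise. Hence $U_n$ has dimension $n+1$ and is orthogonal to all $u_l$ with $l>n$. By (5.3) it is orthogonal to all $b_l$ with $l>n$. Therefore $U_n=\operatorname{span}\{b_0,\dots,b_n\}$ and $e_{n+1}=\rho^{n+1}u_{n+1}$. Thus $\|e_n\|=\rho^n$ for all $n$.

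Let $N$ be finite. We compose $A$ with the orthogonal projection onto $E=\operatorname{span}\{u_0,\dots,u_N\}$. This does not increase $\kappa(A)$, and the iteration takes place in $E$. If $n<N$ and $e_k=\rho^ku_k$ for $k\le n$, then the complement of $U_n$ in $E$ is $\operatorname{span}\{u_{n+1},\dots,u_N\}$. By (5.3) the projection of $u_n$ onto this space is $\rho u_{n+1}$. Hence $e_n=\rho^nu_n$ for $n\le N$.

Now lemma 2.1 applies with $\tau=\rho^N$. For $n=l(N+1)+k$ with $0\le k\le N$ it gives $\|e_n\|=\rho^{2Nl+k}\ge\rho^{2n}$. ∎

Together with (2.6), this shows that the worst case requires order $K$ steps for a fixed error reduction, uniformly in $N$. In particular, let $X=\ell_2$ and $Y=L_r([0,1];Z)$ with $1<r<\infty$ and smooth $Z\neq\{0\}$. Then unlimited memory improves the worst-case order of the canonical method if and only if $Y$ is a Hilbert space.

**Remark 5.3.**

(a) In the example for $N=\infty$, relation (5.3) gives $g_n\in\operatorname{span}\{b_{n-1},b_n\}$ with a nonzero coefficient of $b_n$. The previous step $x_n-x_{n-1}$ is a nonzero multiple of $b_{n-1}$. So the same slow iterates arise from $U_0=\mathbb Rg_0$ and any choice with
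$$\operatorname{span}\{g_n,\,x_n-x_{n-1}\}\subset U_n\subset\operatorname{span}\{g_0,\dots,g_n\},\qquad n\ge1.$$
They also arise if each new direction is orthogonalized against the preceding ones, as proposed in [4].

(b) Let $Z=\mathbb R$. The norm estimates in lemma 5.1 remain valid, with other constants, when the same operator is regarded as a mapping into $L_2$. Conjugate gradients with the $L_2$ inner product therefore solve the same equation with $O(K^{1/2})$ steps per fixed error reduction. The slowdown is caused by the duality mapping in the search directions.

For finitely many steps the example carries over to many other pairs of spaces. Among them are all pairs of infinite dimensional Lebesgue spaces $X=L_p(\mu)$, $Y=L_r(\mu')$ with $1<p<\infty$ and $r\ne2$.

**Corollary 5.4.** *Let $X$ be infinite dimensional, smooth and uniformly convex, with any gauge. Let $Y$ be an infinite dimensional Banach space which fails to have some Rademacher type less than $2$ or some cotype greater than $2$. There is a constant $C$ with the following property. For all $K>C$ and $m\in\mathbb N$ there are an operator $A:X\to Y$ of finite rank with $\kappa(A)^2\le K$, and a nonzero $y\in\mathcal R(A)$, such that the canonical method with $N=\infty$ and $x_0=0$ satisfies*

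$$\|x_n-x^\dagger\|\ge\frac12\Big(\frac{K-C}{K+C}\Big)^n\|x^\dagger\|\quad\text{for }n\le m.$$

*Proof.* We use two theorems which can be found in [9]. By the Maurey–Pisier theorem, $\ell_{r_0}$ is finitely representable in $Y$ if $r_0$ is the supremum of the types or the infimum of the cotypes of $Y$. By Dvoretzky's theorem, $\ell_2$ is finitely representable in $X^*$. The first theorem and our assumption imply that $L_r[0,1]$ is finitely representable in $Y$ for some $r\in(1,\infty)$, $r\ne2$.

Let $A_0:E\to L_r$ be the example from theorem 5.2 on $E=\operatorname{span}\{u_0,\dots,u_m\}$, constructed for $K/2$. If $C$ is twice the constant of that theorem, its errors are $\rho^nu_n$, $n\le m$, with $\rho=(K-C)/(K+C)$.

There are surjections $Q_i:X\to E$ whose quotient norms $|\cdot|_i$ converge to the Euclidean norm. There are also injections $S_i:E\to Y$ with $\|S_i\cdot\|\to\|A_0\cdot\|$. Put $A_i=S_iQ_i$ and $y_i=-S_iu_0$. Then $\kappa(A_i)\to\kappa(A_0)$, so that $\kappa(A_i)^2\le K$ for large $i$.

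Let $x_n^i$ be the iterates for this problem. The search spaces are nested and $x_0^i=0$, so by (2.2) the point $x_{n+1}^i$ has minimal norm in $H_n$. Consequently $Q_ix_{n+1}^i$ minimizes $|\cdot|_i$ on

$$-u_0+\{d_0^i,\dots,d_n^i\}^\perp\subset E,$$

where $d_k^i$ is a subgradient of $\|S_i\cdot\|$ at $Q_ix_k^i+u_0$.

The limit norm $\|A_0\cdot\|$ is differentiable away from $0$. Hence subgradients at points tending to $\rho^ku_k$ converge to its gradient at $u_k$. These gradients are linearly independent. By induction we obtain $Q_ix_n^i+u_0\to\rho^nu_n$ for $n\le m$.

The error of $x_n^i$ is at least $|Q_ix_n^i+u_0|_i$, and the solution has norm $|u_0|_i\to1$. It remains to take $i$ large. ∎

Finally we drop the assumption of closed range. Rates under source conditions were listed as an open topic in [14, section 6]. If $X$ and $Y$ are Hilbert spaces and $x^\dagger=A^*w$, then the canonical method with $N=\infty$ and $x_0=0$ has error $O(1/n)$, see HANKE [3]. Under (Y) this fails, already for one fixed equation.

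**Theorem 5.5.** *Consider the canonical method with $N=\infty$ and $x_0=0$.*

*(a) Let $X$ be a Hilbert space, $Y$ any Banach space and $x^\dagger=A^*w$ with $w\in Y^*$. Then*
$$\|x_n-x^\dagger\|\le\frac{\|A\|\,\|w\|}{\sqrt{n+1}}\quad\text{for all }n.$$

*(b) Assume (Y). There are a bounded injective operator $A:\ell_2\to Y$ and a solution $x^\dagger=A^*w$ with $\|w\|=1$ such that*
$$\|x_n-x^\dagger\|=\frac1{\sqrt{n+1}}\quad\text{for all }n.$$

*Proof.* (a) We follow the argument of DEVORE, TEMLYAKOV [1] for the orthogonal greedy algorithm. Let $w\neq0$. The search spaces are nested, so $x_n\perp e_n$ and

$$\|e_n\|^2=-(x^\dagger,e_n)\le\|w\|\,\|h_n\|.$$

Put $\alpha_n=\|e_n\|^2/(\|A\|\|w\|)^2$. Then $\alpha_0\le1$, and (2.3) and (2.4) give $\alpha_{n+1}\le\alpha_n(1-\alpha_n)$. Hence $1/\alpha_{n+1}\ge1/\alpha_n+1$ as long as $\alpha_{n+1}>0$.

(b) Let $c_k=((k+1)(k+2))^{-1/2}$ and $t_n=\sum_{k\ge n}c_kb_k$, so that $\|t_n\|^2=1/(n+1)$. We put $x^\dagger=t_0$ and

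$$Ax=(x^\dagger,x)\,\bar z+\sum_{k\ge0}\frac{(x,b_k)}{c_k}\Big(\frac{\eta_k}{k+1}-\frac{\eta_{k+1}}{k+2}\Big).$$

Since $1/(c_k(k+1))\le\sqrt2$, the operator is bounded by (5.2). If $Ax=0$, then the coefficients of $\eta_0,\eta_1,\dots$ vanish. This gives $(x,b_k)=0$ successively for all $k$, so $A$ is injective.

Let $z^*\in Z_0^*$ have norm one with $\langle z^*\,|\,\bar z\rangle=1$. Let $w$ be a norm preserving extension of $f\mapsto\langle z^*\,|\,\mathbb Ef\rangle$ from $Y_0$ to $Y$. Then $\|w\|=1$ and $A^*w=x^\dagger$.

For $x=t_n$ the series telescopes, and

$$At_n=\frac{\bar z+\eta_n}{n+1}=\frac{\xi_n}{n+1}.$$

By (5.1) we have $\langle j(At_k)\,|\,At_l\rangle=0$ for $k\ne l$. Suppose that $e_k=-t_k$ for $k\le n$, which is true for $n=0$. As in the proof of theorem 5.2, the space $U_n$ has dimension $n+1$ and is orthogonal to all $t_l$ with $l>n$. Hence $U_n=\operatorname{span}\{b_0,\dots,b_n\}$ and $e_{n+1}=-t_{n+1}$. ∎

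## 6. Conclusions

The value of stored directions depends on the geometry of the data space. For operators with closed range between Hilbert spaces, memory $N$ replaces the Kantorovich factor by $\rho_N(K)$, and this is exact over all search spaces containing the last $N$ directions. The guaranteed gain is linear in $N$ up to $N\approx K^{1/3}$ and saturates there. Upper bounds of the same kind hold for solutions in $L_p$ and Hilbert data.

For a Hilbert solution space and data in $L_r[0,1]$, $r\ne2$, no amount of memory improves the worst-case order of the canonical method on problems with closed range. The conjugate gradient rate under the source condition is lost as well.

Two questions remain open. The first is whether the canonical method between Hilbert spaces, started without any extra direction, can require order $K^{2/3}$ steps when $N$ is finite and much larger than $K^{1/3}$. The second is whether the exponents in proposition 4.4 are optimal.
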